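# The Price of Constant-Factor Bayes Regret in Cost-Aware Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Bayesian optimization on $n$ points with known, varying evaluation costs. The prior is any known Gaussian process with variances at most one, and the noise is Gaussian with a fixed positive variance. How much extra budget does an efficient policy need to bring its expected simple regret within a constant factor $\kappa$ of the Bayes optimum? For every fixed $\kappa\ge10$, we show that multiplying the budget by $n^{O(1/\kappa)}$ suffices, up to an additive error $n^{-1/\kappa}$. This is achieved by restarting a one-step rule that knows neither the budget nor $\kappa$. Entropy search per unit cost is one such rule, and we give another that runs in polynomial time. Under a hardness assumption for planted constraint satisfaction, we show that every polynomial-time policy needs a factor $n^{\Omega(1/(\kappa\log\kappa))}$, even when all costs are equal.

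**Keywords:** Bayesian Optimization, Information Gain, Regret Bounds, Hardness of Approximation

## 1. Introduction

In many black-box optimization problems, the most promising experiments are also the most expensive. A short training run will not produce the best model, but it may reveal which long run is worth paying for. A cost-aware method should recognize such opportunities from the prior and the costs alone.

Paria et al. (2020) proposed CostIDS, a cost-aware form of information directed sampling (IDS), with this aim. They sought a simple rule that needs no budget in advance and profits from cheap, informative evaluations. At budget $\Lambda$, their regret bound has order $\sqrt{\lambda_{\max}\beta\gamma/\Lambda}$, where $\lambda_{\max}$ is the largest cost, $\beta$ a confidence parameter and $\gamma$ the maximum information gain. This bound prices every evaluation at $\lambda_{\max}$, so it does not show any profit from cheap ones.

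The benchmark that accounts for every possible use of cheap evaluations is the Bayes-optimal policy, which knows the budget and plans all the way to its end. We compare against it with two numbers: a factor $\kappa$ in regret and a factor $L$ in budget.

When the budget is small relative to the domain, $\kappa$ must be a constant for the comparison to say anything. Consider $n$ independent standard Gaussian values and $n^{0.9}$ evaluations. For large $n$ the optimal regret is at least $0.05\sqrt{2\log n}$, while an arbitrary point has regret at most $\sqrt{2\log n}$. Even a logarithmic $\kappa$ would be satisfied by doing nothing. We therefore ask how large $L$ must be when $\kappa$ is constant.

**Our Contributions.** We work on $n$ points, with a known Gaussian prior of bounded variance and a fixed noise level.

1. For every prior and cost function, two one-step rules achieve factor $\kappa\ge10$ with $L=n^{O(1/\kappa)}$, up to logarithmic factors in $L$ and a polynomially small additive error (Theorems 4 and 5). In particular, take zero-mean priors with $\mathbb E\max f$ bounded away from zero. If any policy attains a $1-o(1)$ fraction of $\mathbb E\max f$, these rules do so with $n^{o(1)}$ times its budget.
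2. Under a planted constraint satisfaction assumption, every polynomial-time policy needs $L=n^{\Omega(1/(\kappa\log\kappa))}$ (Theorem 6). Under that assumption, the best exponent is determined up to a factor $O(\log\kappa)$, and no efficient lookahead improves on a one-step rule by more than this.

**Advantages and limitations.** The rules have no tuning parameters, and one of them needs only posterior samples. The bounds contain no ratio of costs and no maximum information gain. Our constants are not optimized, however. Spending the competitor's whole budget on every point gives $\kappa=1$ with $L=n$, and our explicit exponents beat this only for large $\kappa$.

## 2. Related Work

Regret bounds for Gaussian process optimization go back to Srinivas et al. (2010). Scarlett (2018) and Iwazaki (2025) obtain sharper rates for particular priors, and Ma and Scarlett (2026) give minimax lower bounds for general kernels. These results concern equal costs and do not compare with the optimal policy for an arbitrary prior.

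Dividing an acquisition function by cost is common practice. Snoek et al. (2012) do so for expected improvement, and Swersky et al. (2013) for the entropy search of Hennig and Schuler (2012). Astudillo et al. (2021) show that expected improvement per unit cost can be arbitrarily worse than optimal. Xie et al. (2024) derive an index from the independent, noiseless case.

Guha and Munagala (2007) give constant-factor approximations to the optimal value for independent arms. For correlated priors given as a list of scenarios, guarantees against fully adaptive policies depend on the number or probabilities of the scenarios (Golovin et al., 2010; Chawla et al., 2021). Constant factors are known against policies with a fixed order of evaluations (Bansal et al., 2025). We know of no published constant-factor regret guarantee against fully adaptive policies for general Gaussian priors with a sublinear budget factor.

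Our proofs borrow several ideas. Lemma 7 adapts the revealment inequality of Schramm and Steif (2010) to noisy linear measurements, and uses the Maurey–Pisier rotation (Pisier, 1986). Proposition 1(b) uses Nazarov's argument for the Gaussian surface area of a polytope (see Klivans et al., 2008). Reductions from random constraints to dense subgraphs originate with Feige (2002). Combining many hidden assignments to obtain a polynomial gap follows Applebaum (2013).

## 3. Background

**Gaussian Processes.** The domain $\mathcal X$ has $n\ge2$ points, and $f\sim\mathcal{GP}(\mu,k)$ with $k(x,x)\le1$. The mean is arbitrary and $k$ may be singular. Evaluating $x$ costs $\lambda(x)\ge\lambda_{\min}>0$ and returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise. Put $c_\sigma=1+\sigma^{-2}$.

We write $\mathcal D_t$ for the first $t$ observations, and $\mu_t,k_t,\mathbb E_t$ for the posterior mean, covariance and expectation. The maximizer is $x^*$, with ties broken in a fixed order, and $f^*=f(x^*)$. The letter $C$ denotes universal constants.

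A *policy with budget $\Lambda$* chooses evaluations adaptively, possibly at random. It spends at most $\Lambda$ and then recommends a point $\hat x$. A rule that does not know the budget is stopped just before the first evaluation that would exceed it.

**Information Directed Sampling.** Let $\mathrm{IG}_t(x)$ be the posterior mutual information between $x^*$ and an evaluation at $x$. IDS (Russo and Van Roy, 2014) minimizes the ratio of squared regret to information gain. Its analysis shows that large regret implies the existence of an informative action, and that the total information is at most $\log n$. CostIDS replaces $\mathrm{IG}_t(x)$ by the posterior variance at $x$. We keep the maximizer as the learning target.

## 4. Cost-aware Sampling for the Maximizer

Consider two measures of what remains to be learned:
$$V_t=\mathbb E_t f^*-\max_x\mu_t(x),\qquad G_t=\mathbb E_t[f^*-\mu_t(x^*)].$$
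The first is the expected regret of the best recommendation. The second is the expected regret of a Thompson sample. Define the *Thompson gain*
$$\mathrm{TG}_t(x)=\frac{\mathbb E_t\big[(f(x)-\mu_t(x))\,k_t(x,x^*)\big]}{\sigma^2+k_t(x,x)}.\tag{1}$$

**Proposition 1** *For every posterior and every $\ell\ge1$:*

*(a) Evaluating $x$ gives $G_t-\mathbb E_tG_{t+1}=\mathrm{TG}_t(x)$, and $0\le \mathrm{TG}_t(x)\le G_t/(1+\sigma^2)$.*

*(b) $V_t\le G_t\le\min\{\sqrt{2\log n},\ 4\ell V_t+ne^{-\ell}\}$.*

**CostTG and CostES.** The two rules are
$$x_{t+1}\in\operatorname*{argmax}_x\frac{\mathrm{TG}_t(x)}{\lambda(x)}\quad\text{(CostTG)},\qquad x_{t+1}\in\operatorname*{argmax}_x\frac{\mathrm{IG}_t(x)}{\lambda(x)}\quad\text{(CostES)}.\tag{2}$$
Denote the two maxima by $\rho_t$ and $\iota_t$. Both rules recommend a maximizer of the posterior mean. CostES is entropy search per unit cost.

The next inequality plays the role of an information ratio bound. If any adaptive policy can reduce the regret by a large constant factor, then some single evaluation has a large gain per unit cost.

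**Proposition 2** *Fix a posterior. Suppose that, under this posterior, some policy with budget $\Lambda$ recommends a point with expected regret $\varepsilon$. Then for all $\eta\in(0,1/4]$ and $\ell\ge1$,*
$$V_t\le\Big(1+\frac1\eta\Big)\varepsilon+114\sqrt{2\ell}\;e^{16\eta\ell}\,G_t^{7/8}J_t^{1/8}+6ne^{-\ell/2},\tag{3}$$
*where $J_t=\min\{c_\sigma\Lambda\rho_t,\ \sqrt{2c_\sigma\Lambda\iota_t}\}$.*

The proof has two parts. If every single evaluation has a small gain per unit cost, the maximizer hardly moves when we resample everything the competitor has learned. On the other hand, a nearly optimal recommendation overtakes the maximum after a small shift of $f$ in its favour. The shift has likelihood ratio at most $e^{16\eta\ell}$, and this produces the trade-off between regret and budget.

**Epoch versions.** Paria et al. measure regret only at evaluated points, so the recommendation must also be paid for. For this criterion we use epochs $j=0,1,\dots$ with $B_j=2^j\min_x\lambda(x)$. Epoch $j$ restarts the rule on the domain $\mathcal X_j=\{x:\lambda(x)\le B_j\}$, runs it with budget $B_j$, and then evaluates its recommendation.

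## 5. Regret Bounds

**Definition 3 (Regrets)** *For the evaluations $x_i$ made within budget $\Lambda$, the simple, terminal and cost-weighted cumulative regrets are*
$$s_\Lambda=\min_i\,(f^*-f(x_i)),\qquad \hat s_\Lambda=f^*-f(\hat x),\qquad R_\Lambda=\sum_i\lambda(x_i)(f^*-f(x_i)).$$
*Let $s_\Lambda^*$, $\hat s_\Lambda^*$ and $R^*_\Lambda$ be the infima of their expectations over all policies with budget $\Lambda$. For $R^*_\Lambda$, a policy may not stop early.*

**Theorem 4** *Let $\kappa\ge10$, $\delta\in(0,1)$ and $\Lambda>0$. For every instance of the model in Section 3,*
$$\mathbb E\hat s_{\Lambda'}\le\max\{\kappa\,\hat s^*_\Lambda,\ \delta\}$$
*holds for CostTG whenever*
$$\Lambda'/\Lambda\ge C c_\sigma\,(n/\delta)^{640/\kappa}\log^{13}(c_\sigma n/\delta),$$
*and for CostES whenever*
$$\Lambda'/\Lambda\ge C c_\sigma\,\delta^{-16}(n/\delta)^{1280/\kappa}\log^{16}(n/\delta).$$

**Theorem 5** *Let $\kappa\ge10$ and $\Lambda\ge\min_x\lambda(x)$. For every instance of the model in Section 3, the epoch versions of both rules satisfy*
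$$\mathbb E s_{\Lambda'}\le\kappa\,s^*_\Lambda+n^{-1/\kappa}\qquad\text{whenever}\qquad \Lambda'/\Lambda\ge C(\sigma^2+\sigma^{-2})\,\kappa^2\,n^{C/\kappa}\log^{17}n .$$

The rules do not depend on $\kappa$, $\delta$ or $\Lambda$, so the bounds hold for all values at once. Letting $\kappa\to\infty$ slowly gives the $n^{o(1)}$ statement of the introduction.

The expectation in (1) can be replaced by an average over $\lceil16nT^4/\delta^2\rceil$ posterior samples, where $T=1+\Lambda'/\lambda_{\min}$. This only changes $C$ (Appendix B.2). The epoch version can use $\Lambda'=B_j$ and $\delta=1/n$ in this formula, and still needs no budget. Thus CostTG runs in time polynomial in $n$, $1/\delta$ and the number of affordable evaluations. Throughout, we ignore the rounding of real numbers.

We now turn to the lower bound. Let $r=2^b-1$ with $b\ge2$. The simplex code in $\{0,1\}^r$ has $r+1$ words, including the zero word, and the bits of a random codeword are uniform and pairwise independent. Let $Q$ be the equal mixture of a uniform codeword and a uniform string.

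A *literal* is a pair $(i,s)\in[N]\times\{0,1\}$, and an assignment $z\in\{0,1\}^N$ gives it the label $z_i\oplus s$. A *clause* $e$ is an $r$-tuple of literals on distinct variables, with label string $z(e)$. A clause *planted with $z$* is drawn with probability proportional to $Q(z(e))$.

**Assumption 1** *For every fixed $r$ as above, no randomized polynomial-time algorithm, given $N^{1.4}$ independent clauses, decides with error probability $o(1)$ whether they are uniform or are planted with one uniformly random $z$.*

This is a noisy case of the planted constraint satisfaction problem of Feldman et al. (2018), who show that statistical algorithms need about $N^{3/2}$ clauses. Kothari et al. (2017) prove corresponding sum-of-squares lower bounds, and Barak et al. (2013) propose a closely related hypothesis.

**Theorem 6** *Under Assumption 1 there is a universal $c>0$ such that the following holds for each fixed $\kappa\ge2$. Consider instances with $\mu=0$, $\lambda\equiv1$, $\sigma=1$ and an integer budget $\Lambda\le n$, and put $L=n^{c/(\kappa\log\kappa)}$. No randomized polynomial-time policy, even one that knows $\Lambda$, achieves any one of the following guarantees on all such instances:*
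$$\mathbb E s_{L\Lambda}\le\kappa s^*_\Lambda+1,\qquad \mathbb E\hat s_{L\Lambda}\le\kappa\hat s^*_\Lambda+1,\qquad \mathbb ER_\Lambda\le\kappa R^*_\Lambda .$$

## 6. A Synthetic Example

CostIDS itself does not satisfy Theorem 5. Let $\sigma=1$, and let $\theta_1,\dots,\theta_m$ be independent standard Gaussians. For each $i$, include an expensive point with value $\theta_i$ and cost $m^2$, and a cheap point with value $\theta_i-h$ and cost $1$. With $\Lambda=2m^2$, one can evaluate every cheap point $m$ times and then evaluate the best-looking expensive point. Hence $s^*_\Lambda\le\sqrt{2\log m/m}$. By Theorem 5, the epoch versions of both rules reach regret $o(1)$ with budget $m^{o(1)}\Lambda$.

CostIDS selects only points whose posterior mean is within $\sqrt{\rho_0\beta_t}$ posterior standard deviations of the largest upper confidence bound, where $\rho_0$ is its tolerance factor. If $h^2>\rho_0\beta_m$, it selects no cheap point in its first $m$ steps.

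Fix $a\in(0,1)$. For large $m$, a budget of $m^{1-a}\Lambda$ therefore buys it at most $2m^{1-a}$ evaluations. The best of these has expected value at most $\sqrt{2\log(2m^{1-a})}$, so its regret is $\Omega(\sqrt{\log m})$.

## 7. Conclusion

For known Gaussian priors on $n$ points at a fixed noise level, greedy gain per unit cost comes within a factor $\kappa$ of the Bayes-optimal simple regret, up to a small additive error, using $n^{O(1/\kappa)}$ times the budget. Under Assumption 1, the exponent is optimal among efficient policies up to a factor $O(\log\kappa)$. Removing that factor and finding the best exponent for $\kappa$ near one remain open.

## Appendix A. Gaussian Maxima

Fix a posterior and drop the index $t$. Write $f(x)=\mu(x)+\langle\phi_x,\theta\rangle$, where $\theta$ is a standard Gaussian vector and $\langle\phi_x,\phi_{x'}\rangle=k(x,x')$. Then $F(\theta)=f^*$ is convex, and $\psi(\theta)=\phi_{x^*}$ is a subgradient of $F$ with $|\psi|\le1$. Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail.

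Put $H=\mathbb E[\psi(\theta)\theta^\top]$. The smooth convex functions $F_\beta=\beta^{-1}\log\sum_xe^{\beta f(x)}$ have gradients of norm at most one, which converge almost everywhere to $\psi$ as $\beta\to\infty$. Gaussian integration by parts gives $\mathbb E\nabla^2F_\beta=\mathbb E[\nabla F_\beta\,\theta^\top]\to H$. So $H$ is symmetric and positive semidefinite, and
$$G=\operatorname{tr}H,\qquad \mathrm{TG}(x)=\frac{\phi_x^\top H\phi_x}{\sigma^2+|\phi_x|^2}.\tag{4}$$

### A.1 Proof of Proposition 1

(a) Observing $y$ at $x$ adds $k(x,x^*)(y-\mu(x))/(\sigma^2+k(x,x))$ to $\mu(x^*)$. The expectation of this increment is (1). The bounds on $\mathrm{TG}$ follow from (4) and $0\preceq H\preceq GI$.

(b) Clearly $V\le G\le\mathbb E\max_x\langle\phi_x,\theta\rangle\le\sqrt{2\log n}$. For the remaining bound, let $x_0$ maximize $\mu$ and put $F_0=F-f(x_0)$. Then $F_0\ge0$, $F_0(0)=0$ and $\mathbb EF_0=V$. Define $z=\langle\nabla F_0,\theta\rangle/|\nabla F_0|\ge0$, with $z=0$ where the gradient vanishes. Then $G=\mathbb E[|\nabla F_0|\,z]$.

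For $u>0$, consider a facet of the polyhedron $\{F_0\le u\}$, with Gaussian surface measure $a$. On this facet, $z$ is the distance of its hyperplane from the origin. The outward normal prism over the facet has Gaussian measure
$$a\,\bar\Phi(z)/\varphi(z)\ge a/(1+z).$$
Up to null sets, these prisms are disjoint and lie in $\{F_0>u\}$. Summing over facets and integrating over $u$ with the coarea formula gives
$$\mathbb E\frac{|\nabla F_0|}{1+z}\le\int_0^\infty\mathbb P(F_0>u)\,du=V .$$

Let $\tau=\sqrt{2\ell}$. The event $z\le\tau$ contributes at most $\tau(1+\tau)V\le4\ell V$ to $G$. When $z>\tau$, it equals one of at most $n$ fixed standard Gaussians, and $|\nabla F_0|\le2$. This event contributes at most $2n\varphi(\tau)\le ne^{-\ell}$. ∎

### A.2 Resampling what a policy has learned

Run a policy with budget $\Lambda$, and let $\mathcal F$ be generated by its observations and its random seed. Given $\mathcal F$, we have $\theta\sim\mathcal N(\hat\theta,\Sigma)$, where
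$$\Sigma=(I+A)^{-1},\qquad A=\sigma^{-2}\sum_i\phi_{x_i}\phi_{x_i}^\top .$$
Thus $\theta'=\Sigma^{-1/2}(\theta-\hat\theta)$ is a standard Gaussian vector independent of $\mathcal F$. Define
$$P=\mathbb E[I-\Sigma]=\mathbb E[\hat\theta\hat\theta^\top],\qquad J=\operatorname{tr}(HP).$$
Then $0\preceq P\preceq I$, $P\preceq\mathbb EA$ and $J\le G$. For $\eta\in[0,1]$ and an independent standard Gaussian vector $\xi$, put
$$\tilde\theta=\sqrt{1-\eta}\,\theta+\sqrt\eta\,\xi,\qquad\tilde\theta'=\sqrt{1-\eta}\,\theta'+\sqrt\eta\,\xi .$$

**Lemma 7** $\ \mathbb E|\psi(\tilde\theta)-\psi(\tilde\theta')|\le28\,G^{7/8}J^{1/8}$.

**Proof** Choose coordinates in which $P=\operatorname{diag}(p)$. Let $h_\alpha$ be the orthonormal Hermite polynomials, indexed by multi-indices $\alpha$.

*Step 1: one Hermite level.* Let $g=\sum_{|\alpha|=j}c_\alpha h_\alpha$, and identify $g$ isometrically with a symmetric $j$-tensor $T$. Given $\mathcal F$, the function $g(\theta)=g(\hat\theta+\Sigma^{1/2}\theta')$ is a polynomial of degree at most $j$ in $\theta'$. Its level-$j$ part is determined by its leading terms and has tensor $(\Sigma^{1/2})^{\otimes j}T$. Lower levels are orthogonal to $g(\theta')$, so
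$$\mathbb E[g(\theta)g(\theta')\mid\mathcal F]=\langle T,(\Sigma^{1/2})^{\otimes j}T\rangle .$$

For $s_i\in[0,1]$ we have $1-\prod_i\sqrt{s_i}\le\sum_i(1-s_i)$. Hence $I-(\Sigma^{1/2})^{\otimes j}\preceq\sum_{i=1}^j(I-\Sigma)_{(i)}$, where the subscript denotes action on the $i$th tensor factor. Taking expectations gives
$$\mathbb E(g(\theta)-g(\theta'))^2\le2\Big\langle T,\sum_iP_{(i)}T\Big\rangle=2\sum_\alpha\langle\alpha,p\rangle c_\alpha^2 .$$

*Step 2: comparison with nonadaptive noise.* Let $g=\sum c_\alpha h_\alpha$ be any square-integrable function and $K\ge1$ an integer. Apply Cauchy–Schwarz across levels $1,\dots,K$, and the triangle inequality to the remainder:
$$\mathbb E(g(\theta)-g(\theta'))^2\le4K\sum_{|\alpha|\le K}\langle\alpha,p\rangle c_\alpha^2+8\sum_{|\alpha|>K}c_\alpha^2 .$$
For $D=\operatorname{diag}(d)\succeq0$, let $\theta^D=e^{-D}\theta+(I-e^{-2D})^{1/2}\zeta$, with $\zeta$ a fresh standard Gaussian vector. Mehler's formula gives
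$$\mathbb E(g(\theta)-g(\theta^D))^2=2\sum_\alpha(1-e^{-\langle\alpha,d\rangle})c_\alpha^2\ge\sum_\alpha\min\{1,\langle\alpha,d\rangle\}c_\alpha^2 .$$
Since $\langle\alpha,p\rangle\le K$ when $|\alpha|\le K$, every $\{0,1\}$-valued $g$ satisfies
$$\mathbb E|g(\theta)-g(\theta')|\le4K^2\,\mathbb E|g(\theta)-g(\theta^{P/K})|+8\,\mathbb E|g(\theta)-g(\theta^{I/K})|.\tag{5}$$

Integrating over level sets extends (5) to bounded real $g$. It then extends to vector-valued $g$, because $|v|$ is a constant multiple of the average of $|\langle v,e\rangle|$ over unit vectors $e$. We apply it to $g(\theta)=\psi(\sqrt{1-\eta}\,\theta+\sqrt\eta\,\xi)$ for each fixed $\xi$, and average over $\xi$.

*Step 3: the nonadaptive terms.* Let $\Omega=\arccos(e^{-D})$. Since $\cos u\le e^{-u^2/2}$ on $[0,\pi/2]$, we have $\Omega^2\preceq2D$. The path
$$s\mapsto\sqrt{1-\eta}\,\big(\cos(s\Omega)\theta+\sin(s\Omega)\zeta\big)+\sqrt\eta\,\xi,\qquad 0\le s\le1,$$
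joins the arguments of $\psi$ in $g(\theta)$ and $g(\theta^D)$. At each $s$ its position is standard Gaussian. Its velocity is independent of its position and has covariance at most $2D$.

A positive semidefinite matrix $M$ satisfies $M^2\preceq(\operatorname{tr}M)M$. So the expected speed of $\nabla F_\beta$ along the path is at most
$$\mathbb E\sqrt{2\operatorname{tr}(\nabla^2F_\beta)\operatorname{tr}(D\nabla^2F_\beta)}\le\sqrt{2\operatorname{tr}(\mathbb E\nabla^2F_\beta)\operatorname{tr}(D\,\mathbb E\nabla^2F_\beta)} .$$
Letting $\beta\to\infty$ gives $\mathbb E|g(\theta)-g(\theta^D)|\le\sqrt{2G\operatorname{tr}(DH)}$. The averaged right side of (5) is therefore at most
$$4K^{3/2}\sqrt{2GJ}+8G\sqrt{2/K}.$$
Take $K=\lceil(G/J)^{1/4}\rceil\le2(G/J)^{1/4}$, or let $K\to\infty$ if $J=0$. ∎

## Appendix B. Proofs of the Main Results

### B.1 Proof of Proposition 2

We use the notation of Appendix A, and put $\tau=\sqrt{2\ell}$ and $\omega=n\tau e^{-\ell}\le ne^{-\ell/2}$.

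*Step 1: $J\le J_t$.* By (4), $J\le\operatorname{tr}(H\,\mathbb EA)\le c_\sigma\Lambda\rho$. For the other bound, let $m=\mathbb E[\theta\mid x^*]$. Then
$$J^2=\big(\mathbb E\langle\phi_{x^*},Pm\rangle\big)^2\le\mathbb E[m^\top Pm]\le\operatorname{tr}\big(\mathbb E[mm^\top]\,\mathbb EA\big).$$
A law whose mean differs by $d$ from that of a Gaussian with variance $v$ has relative entropy at least $d^2/(2v)$ with respect to that Gaussian. Apply this to the conditional law of an observation at $x$ given $x^*$. It gives $\mathbb E\langle\phi_x,m\rangle^2\le2(1+\sigma^2)\mathrm{IG}(x)$, so $J^2\le2c_\sigma\Lambda\iota$.

*Step 2: a direction that favours the recommendation.* Let $q_x=\mathbb P(\hat x=x)$ and $v_x=\mathbb E[\theta\mid\hat x=x]$, ignoring points with $q_x=0$. Put
$$\Gamma=\mathbb E\langle\phi_{\hat x},\theta\rangle=\mathbb E\langle\phi_{\hat x},v_{\hat x}\rangle .$$
Since $\varepsilon=\mathbb EF-\mathbb E\mu(\hat x)-\Gamma$, we have $V\le\varepsilon+\Gamma$. We may therefore assume $\Gamma>0$.

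Jensen's inequality gives $e^{|v_x|^2}\le\mathbb E[e^{\langle v_x,\theta\rangle}\mid\hat x=x]\le e^{|v_x|^2/2}/q_x$, so $|v_x|^2\le2\log(1/q_x)$. Also $v_{\hat x}=\mathbb E[\hat\theta\mid\hat x]$ has mean zero and second-moment matrix at most $P$. Let $w=v_{\hat x}$ if $q_{\hat x}\ge e^{-\ell}$, and $w=0$ otherwise. Then $w$ is $\mathcal F$-measurable and
$$|w|\le\tau,\qquad\mathbb E|w-v_{\hat x}|\le\omega,\qquad|\mathbb Ew|\le\omega,\qquad\mathbb E[w^\top Hw]\le J.\tag{6}$$

*Step 3: the shift.* Let $\chi=\mathbf 1\{\langle\xi,w\rangle\le0\}$ and $h=4\eta\chi w$. By the definition and convexity of $F$,
$$\mu(\hat x)+\langle\phi_{\hat x},\tilde\theta+h\rangle\le F(\tilde\theta+h)\le F(\tilde\theta)+\langle\psi(\tilde\theta+h),h\rangle .$$
The left side has mean at least $\mathbb E\mu(\hat x)+(1-\eta)\Gamma+2\eta(\Gamma-\omega)$. Since $\mathbb EF(\tilde\theta)=\mathbb EF(\theta)$, rearranging gives
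$$\Gamma\le\varepsilon/\eta+2\omega+4(E_1+E_2),\tag{7}$$
where
$$E_1=\mathbb E\big[\chi\langle\psi(\tilde\theta+4\eta w)-\psi(\tilde\theta'+4\eta w),w\rangle\big],\qquad E_2=\mathbb E\big[\chi\langle\psi(\tilde\theta'+4\eta w),w\rangle\big].$$

*Step 4: the term $E_1$.* Condition on $\theta$ and $\mathcal F$. Adding $4\eta w$ amounts to replacing $\xi$ by $\xi+b$, with $b=4\sqrt\eta\,w$. The density of $\xi+b$ relative to that of $\xi$, at a point $y$, is $e^{\langle y,b\rangle-|b|^2/2}$. The event $\chi=1$ corresponds to $\langle y-b,b\rangle\le0$. There the density is at most $e^{|b|^2/2}\le e^{16\eta\ell}$. By Lemma 7,
$$E_1\le\tau e^{16\eta\ell}\,\mathbb E|\psi(\tilde\theta)-\psi(\tilde\theta')|\le28\,\tau e^{16\eta\ell}G^{7/8}J^{1/8}.$$

*Step 5: the term $E_2$.* Condition on $\mathcal F$, so that $\theta'$ and $\xi$ are independent standard Gaussians, and suppose $w\ne0$. Put $\bar w=w/|w|$ and $s=4\eta|w|\le\tau$. Let
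$$u(y)=\mathbb E\langle\psi(y\bar w+\theta_\perp),\bar w\rangle,$$
where $\theta_\perp$ is standard Gaussian on $\bar w^\perp$. The function $u$ is nondecreasing, because $F$ is convex, and $|u|\le1$. For a standard Gaussian $Z$,
$$\mathbb Eu(Z)=\langle\mathbb E\psi,\bar w\rangle,\qquad\int\varphi\,du=\mathbb E[Zu(Z)]=\bar w^\top H\bar w .$$

The indicator $\chi$ is nonincreasing in $\langle\xi,\bar w\rangle$, while $u(\langle\tilde\theta',\bar w\rangle+s)$ is nondecreasing in it. The two are therefore negatively correlated, and the conditional value of $E_2$ is at most $\frac12|w|\,\mathbb Eu(Z+s)$. Next,
$$\mathbb Eu(Z+s)-\mathbb Eu(Z)=\int\mathbb P(y-s<Z\le y)\,du(y).$$
For $y\le2\tau$ the integrand is at most $s\,e^{2\tau s}\varphi(y)\le s\,e^{16\eta\ell}\varphi(y)$. For $y>2\tau$ it is at most $\bar\Phi(\tau)\le e^{-\ell}/2$, and $du$ has total mass at most $2$. Averaging over $\mathcal F$ and using (6),
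$$E_2\le\tfrac12\langle\mathbb E\psi,\mathbb Ew\rangle+2\eta e^{16\eta\ell}J+\tfrac12\tau e^{-\ell}\le\omega+\tfrac12e^{16\eta\ell}J .$$

Substitute both bounds into (7). Together with $J\le G^{7/8}J^{1/8}$, $V\le\varepsilon+\Gamma$ and Step 1, this gives (3). ∎

### B.2 Proof of Theorem 4

Choose $\eta=2/(\kappa-2)$ and $\ell=2\log(24n/\delta)$, and put $A_0=114\sqrt{2\ell}\,e^{16\eta\ell}$. Then
$$1+1/\eta=\kappa/2,\qquad\eta\le\min\{1/4,\ 2.5/\kappa\},\qquad6ne^{-\ell/2}=\delta/4 .$$

Let $t(b)$ be the number of evaluations completed within budget $b$. It is a bounded stopping time, because the cost of the next evaluation is known before it is made. Put $v(b)=\mathbb EV_{t(b)}=\mathbb E\hat s_b$ and $g(b)=\mathbb EG_{t(b)}$. The process $V_t$ is a supermartingale, so $v$ is nonincreasing.

Suppose for contradiction that $v(\Lambda')>\max\{\kappa\hat s^*_\Lambda,\delta\}$. Choose a policy with budget $\Lambda$ and expected terminal regret at most $v(\Lambda')/\kappa$. Run it on the same $f$ with fresh noise, ignoring our data. Apply Proposition 2 conditionally on $\mathcal D_{t(b)}$ and take expectations. For every $b\le\Lambda'$, the first and last terms on the right of (3) contribute at most $v(b)/2$ and $v(b)/4$. Hence
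$$v(b)/4\le A_0\,\mathbb E\big[G_{t(b)}^{7/8}J_{t(b)}^{1/8}\big].\tag{8}$$

*CostTG.* Proposition 1(b) gives $g(b)\le5\ell\,v(b)$. By (8) and Hölder's inequality,
$$\mathbb E\rho_{t(b)}\ge\frac{g(b)}{Kc_\sigma\Lambda},\qquad K=(20\ell A_0)^8\le C\ell^{12}(n/\delta)^{640/\kappa}.\tag{9}$$

Let $\tilde g(b)=G_0-\int_0^b\mathbb E\rho_{t(u)}\,du$. By Proposition 1(a) and optional stopping, $g(b)-\tilde g(b)$ is the expectation of the next evaluation's gain times the fraction of its cost covered by the unspent budget. That gain is at most $G_{t(b)}/(1+\sigma^2)$, so
$$g(b)/c_\sigma\le\tilde g(b)\le g(b).$$
Now (9) gives $\tilde g'\le-\tilde g/(Kc_\sigma\Lambda)$ almost everywhere on $[0,\Lambda']$. Therefore
$$\delta<v(\Lambda')\le c_\sigma\tilde g(\Lambda')\le c_\sigma\sqrt{2\log n}\;e^{-\Lambda'/(Kc_\sigma\Lambda)},$$
which contradicts the assumed size of $\Lambda'$.

*CostES.* Use $v(b)>\delta$, $G_t\le\sqrt{2\log n}$ and Jensen's inequality in (8). This gives
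$$\mathbb E\iota_{t(b)}\ge\frac{\delta^{16}}{Cc_\sigma\Lambda\,\ell^{15}e^{256\eta\ell}} .$$
The integral of the left side over $[0,\Lambda']$ is at most the expected total information gain of the first $t(\Lambda')+1$ evaluations. By the chain rule, this is at most $\log n$. Since $e^{256\eta\ell}\le C(n/\delta)^{1280/\kappa}$, we again have a contradiction. ∎

*Monte Carlo implementation.* Each sample of the quantity averaged in (1), including its denominator, has second moment at most one. With $N_0$ samples, the largest error over the $n$ points has expectation at most $\sqrt{n/N_0}$.

There are at most $T=1+\Lambda'/\lambda_{\min}$ selections. So the true gain per unit cost of the point selected at time $t(b)$ falls short of $\rho_{t(b)}$ by at most $2T\sqrt{n/N_0}/\lambda_{\min}$ in expectation. For $N_0\ge16nT^4/\delta^2$ this is at most $\delta/(2\Lambda')$, which is at most half the right side of (9). Define $\tilde g$ using the selected points. The proof then goes through with $2K$ in place of $K$.

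### B.3 Proof of Theorem 5

Let $\delta=n^{-1/\kappa}$ and $N_1=\lceil2\sigma^2\kappa^2\delta^{-2}\log n\rceil$. Take any policy with budget $\Lambda$ and expected simple regret $s$. After it ends, evaluate each point it visited $N_1$ more times, and recommend the one with the best fresh average. The total budget is at most $(N_1+1)\Lambda$. The expected terminal regret is at most $s+\sigma\sqrt{2\log n/N_1}\le s+\delta/\kappa$.

Epochs $0,\dots,j$ cost at most $4B_j$, so an epoch with $B_j>\Lambda'/8\ge\Lambda$ is completed. The competitor uses only points of $\mathcal X_j$. Put $d=\mathbb E[f^*-\max_{\mathcal X_j}f]\in[0,s]$. Relative to $\mathcal X_j$, the competitor's expected terminal regret is at most $s-d+\delta/\kappa$.

The assumed size of $\Lambda'$ lets us apply Theorem 4 on $\mathcal X_j$, with budgets $(N_1+1)\Lambda$ and $B_j$. (The case $|\mathcal X_j|=1$ is trivial.) The point evaluated at the end of epoch $j$ therefore has expected regret at most $d+\kappa(s-d)+\delta\le\kappa s+\delta$. ∎

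### B.4 Proof of Theorem 6

Fix $r=2^b-1\ge255$ and let $N\to\infty$. Asymptotic constants may depend on $r$. Put
$$\alpha=\frac1{10(r+1)},\quad m=\lfloor\alpha\log_2N\rfloor,\quad M=\lceil N^{6/5}\rceil,\quad B=\sqrt{2\log M},$$
$$\Lambda=\lceil3r^2N2^{-m}\rceil=O(N^{1-\alpha}),\qquad T=\lfloor N^{1-\alpha/2}\rfloor .$$

From $M$ clauses we build an instance whose $n=2N+M$ points are the literals and the clauses. Take independent standard Gaussians $\theta_v$, one for each literal, and set
$$f(v)=\frac{\theta_v}{\sqrt r},\qquad f(e)=\frac1{\sqrt r}\sum_{v\in e}\theta_v .$$
Every such instance satisfies $\mathbb Ef^*\le(1+o(1))B$ and $\mathbb E\max_xf(x)^2=O(B^2)$. For large $N$ we also have $n^{\alpha/3}\Lambda\le T\le n$.

For $0\le i\le m$, define a law $\mathcal P_i$ on instances. Draw independent uniform assignments $z_1,\dots,z_i$. Then draw $M$ independent clauses with probabilities proportional to $\prod_{a\le i}Q(z_a(e))$. Under $\mathcal P_0$ the clauses are uniform.

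**Lemma 8** *With probability $1-o(1)$, an instance from $\mathcal P_m$ admits a policy with budget $\Lambda$ that evaluates and recommends a point of expected value at least $(1-\epsilon_r)B$, where $\epsilon_r=4/r+\alpha\log_2(2r+2)$.*

**Proof** Let $S$ be the set of literals labelled $0$ by all $m$ assignments. It contains at most one literal of each variable, and $|S|=(2+o(1))N2^{-m}$ with high probability. A uniform clause then lies inside $S$ with probability $(1+o(1))2^{-mr}$.

Relative to the uniform law, our clauses have density $Z^{-1}\prod_a2^rQ(z_a(e))$, where $Z$ is a normalizer. The labels of any fixed clause are uniform, so $\mathbb EZ=1$ and $Z\le\log N$ with high probability. Since $Q(0)\ge1/(2r+2)$, each clause lies inside $S$ with probability at least $(1-o(1))(2r+2)^{-m}/\log N$. With high probability, the number of such clauses is therefore
$$M'\ge M^{1-\alpha\log_2(2r+2)} .$$
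These clauses are uniform $r$-tuples of distinct elements of $S$. The expected number of pairs of them that share three literals is $O(M^2/|S|^3)=o(1)$.

Evaluate every literal of $S$ exactly $r^2$ times. The posterior means of the corresponding $\theta_v$ are independent $\mathcal N(0,r/(r+1))$. Then evaluate and recommend the clause inside $S$ with the largest posterior mean. The posterior means of any two such clauses have a difference with variance at least $2(r-2)/(r+1)$.

The Sudakov–Fernique inequality states that, for centered Gaussian vectors, increasing the variances of all pairwise differences cannot decrease the expected maximum. Comparing with independent variables, the expected value obtained is at least
$$(1-o(1))\sqrt{\tfrac{r-2}{r+1}}\sqrt{2\log M'}\ge(1-\epsilon_r)B .\qquad∎$$

For a run of a policy, let $W$ be the largest value of $f$ among its evaluated and recommended points, divided by $B$. Put $c_1=10^{-4}$.

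**Lemma 9** *Under $\mathcal P_0$, every policy with at most $T$ evaluations has $\mathbb EW\le1-c_1/2+o(1)$. The policy may depend arbitrarily on the clauses.*

**Proof** Whenever the policy evaluates or recommends a point, reveal the unrevealed $\theta_v$ of its literals, one at a time. After the run, reveal all remaining values in a fixed order. Each revealed value is standard Gaussian and independent of the past. Let $U$ be the set of the first $n_0=r(T+1)$ revealed literals.

Put $j=\lfloor r/100\rfloor\ge(r+1)/200$. For a clause $e$, let $\sqrt j\,Y_e$ be the sum of its first $j$ revealed values, and let $\sqrt{r-j}\,Y'_e$ be the sum of the others. Both $Y_e$ and $Y_e'$ are standard Gaussian, and $Y'_e$ is independent of the history up to the $j$th revelation in $e$. Moreover,
$$f(e)=\sqrt{j/r}\;Y_e+\sqrt{1-j/r}\;Y'_e .$$
Call $e$ *early* if at least $j$ of its literals lie in $U$. Every evaluated or recommended clause is early. For integers $0\le y\le B/5$, let *class $y$* consist of the early clauses with $\lfloor\max(Y_e,0)\rfloor=y$.

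*The classes are small.* Fix $\theta$ and a set $U'$ of literals. Count the clauses that have $j$ literals in $U'$ whose values sum to at least $y\sqrt j$. For $y=0$, drop the condition on the sum. By the exponential Markov inequality, a uniform clause is counted with probability at most
$$p_y(U')=2^r\Big(\frac1N\sum_{v\in U'}e^{y\theta_v/\sqrt j}\Big)^je^{-y^2}.$$
The clauses are independent of $\theta$. So by a Chernoff bound, the count exceeds $2Mp_y(U')+3N$ with probability at most $e^{-3N}$. With high probability this happens for no $y$ and for none of the $2^{2N}$ sets $U'$. In particular, it does not happen for $U'=U$.

The values on $U$, in order of revelation, are independent standard Gaussians. Apply Markov's inequality and a union bound over the $O(\sqrt{\log N})$ values of $y$. With high probability,
$$\sum_{v\in U}e^{y\theta_v/\sqrt j}\le n_0\,e^{y^2/(2j)}\log N\quad\text{for every }y .$$
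Since $\alpha j/2\ge1/4000$, class $y$ then has size at most
$$MN^{-1/4000+o(1)}e^{-y^2/2}+3N\le a_y:=M^{1-c_1}e^{-y^2/2}.$$
The last step uses $e^{-y^2/2}\ge M^{-1/25}$ to absorb the term $3N$.

*Early clauses with $Y_e\le B/5$.* Order each class by the time of the $j$th revelation, breaking ties by index. Whether $e$ is among the first $a_y$ members of class $y$ is determined at that time, and so is independent of $Y'_e$. Thus the probability that one of these members has $Y'_e>\sqrt{2\log(a_y\log N)}$ is at most $1/\log N$. By a union bound over $y$ and Cauchy–Schwarz, with high probability every clause in every class satisfies
$$f(e)\le\sqrt{(y+1)^2+2\log(a_y\log N)}=\big(\sqrt{1-c_1}+o(1)\big)B .$$

*All other points.* By a union bound, with high probability every clause has $Y_e^2+Y_e'^2\le(1+o(1))B^2$. If $Y_e>B/5$, the coordinate of $(Y_e,Y_e')$ orthogonal to $f(e)$ satisfies
$$\sqrt{1-j/r}\;Y_e-\sqrt{j/r}\;Y'_e\ge0.09B .$$
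Hence $f(e)^2\le(0.992+o(1))B^2$. Finally, with high probability every literal has $f(v)\le B/2$.

So $W\le1-c_1/2+o(1)$ with high probability. Since $\mathbb EW^2=O(1)$, the same bound holds in expectation. ∎

**Proof of Theorem 6** Choose $r\le C\kappa\log\kappa$ of the required form with $(\kappa+1)\epsilon_r\le c_1/8$. Choose the universal constant $c$ so that $c/(\kappa\log\kappa)\le\alpha/3$.

Suppose a polynomial-time policy achieves one of the three guarantees. In the first two cases, run it with budget $L\Lambda\le T$. In the third, run it with budget $T$. Let $w_i$ be the resulting expectation of $W$ under $\mathcal P_i$.

On the instances of Lemma 8 we have $\mathbb Ef^*\ge(1-\epsilon_r)B$. Each of $s^*_\Lambda$, $\hat s^*_\Lambda$ and $R^*_T/T$ is at most $(\epsilon_r+o(1))B$. For the last of these, repeat the recommended point and use $\Lambda=o(T)$. The assumed guarantee thus gives $w_m\ge1-(\kappa+1)\epsilon_r-o(1)$. With Lemma 9, for large $N$,
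$$w_m-w_0\ge c_1/4 .\tag{10}$$

We now build a test that contradicts Assumption 1. One *trial* proceeds as follows.

1. Take $\lceil3N^{1.3}\rceil$ unused input clauses, and swap the two literals of each variable in a fresh uniformly random set of variables. Uniform clauses stay uniform. Planted clauses become planted with a fresh uniform assignment.
2. Draw $i$ uniformly from $[m]$, and draw independent uniform assignments $z_1,\dots,z_{i-1}$. Keep each clause $e$ with probability $\prod_{a<i}Q(z_a(e))$.
3. Build the instance from the first $M$ kept clauses. Sample $\theta$ and the noise, simulate the policy, and output $W$.

Each clause is kept with probability at least $2^{-(r+1)m}\ge N^{-1/10}$. So fewer than $M$ clauses are kept only with exponentially small probability, and in that case the trial outputs $0$. Apart from this event, the instance has law $\mathcal P_i$ if the input is planted and law $\mathcal P_{i-1}$ if it is uniform.

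Averaging over $i$ and using (10), the mean output differs between the two cases by
$$(w_m-w_0)/m-o(1/m)=\Omega(1/\log N).$$
In either case the trials are independent, identically distributed and of bounded variance. Average $\lceil\log^3N\rceil$ trials, and compare the result with the same average on self-generated uniform clauses. By Chebyshev's inequality, this decides between the two cases with error probability $o(1)$. The test runs in polynomial time and uses fewer than $N^{1.4}$ input clauses, contradicting Assumption 1. ∎
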